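# SIMBA Revisited: Sublinear-Time SVMs from a Single Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Hazan, Koren and Srebro that their algorithm SIMBA finds an $\varepsilon$-approximate soft-margin SVM in time $\tilde O(\varepsilon^{-2}(n+d))$. The proof bounds the growth of one potential by the AM–GM inequality and then applies Markov's inequality. It needs no regret bound for multiplicative weights, no estimate of the clipping bias and no martingale concentration theorem. With the algorithm and its parameters unchanged, the guaranteed success probability rises from $1/2$ to $1-n^{-19}$.

## 1 Introduction

A linear SVM on $n$ points in $\mathbb R^d$ can be trained approximately without reading most of the data. Hazan, Koren and Srebro [7] showed this with SIMBA, a primal-dual method that reads one row and one column of the data matrix per iteration. It combines the sublinear perceptron of Clarkson, Hazan and Woodruff [4] with an exact update of the slack variables, in the manner of [11]. The algorithm is brief, but its analysis uses two regret bounds, a bias estimate, a Bernstein inequality for martingales and four deviation lemmas.

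In this paper we prove the same theorem, for the same algorithm, with a one-step calculation in place of most of these tools. The key is that the multiplier $1-z+z^2$ of the dual update satisfies
$$(1-z+z^2)(1+z+z^2)=1+z^2+z^4\ge 1 .$$
Both the multiplier and its *reciprocal* are therefore bounded by quadratics. Two moments of the sampling noise then suffice to control how fast the weight of an example can grow and how fast it can shrink.

As explained in Section 3, this is the mechanism behind Catoni's mean estimator [3], and we use it in a potential argument of the kind given by Grigoriadis and Khachiyan [6].

## 2 The Soft-Margin Problem

We are given $n\ge2$ points $\mathbf x_i$ in the Euclidean unit ball $\mathbb B_d$, with their labels $y_i\in\{\pm1\}$ absorbed into their signs. They form the rows of a matrix $\mathbf X$. As in [7], reading an entry of $\mathbf X$ and performing an arithmetic operation take unit time. For $0\le\nu\le1$, let
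$$\Xi_\nu=\{\xi\in[0,2]^n:\ \|\xi\|_1\le\nu n\}.$$
The problem is
$$\gamma^*=\max_{\mathbf w\in\mathbb B_d,\ \xi\in\Xi_\nu}\ \min_{i\in[n]}\ \mathbf x_i^\top\mathbf w+\xi(i). \tag{1}$$
We fix an optimal pair $(\mathbf w^*,\xi^*)$, and call a feasible pair *$\varepsilon$-approximate* if its value is at least $\gamma^*-\varepsilon$. All values lie in $[-1,3]$, so we may assume $\varepsilon\le4$.

This is formulation (3) of [7] under the two conventions of that paper's main theorem: the bias is zero and each slack is at most 2. We restore the bias at the end of Section 4 and discuss the bound on the slacks in Appendix A.

## 3 Overview: Earlier Analyses and Our Approach

### Regret and concentration

The proofs in [4, 7], whose scheme is reused in [9], first bound the regret of the dual player on clipped estimates of the margins. They then pass to the true margins. This requires a bound on the bias caused by clipping, and a separate deviation bound for each random sum in the regret inequalities.

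### Local norms

The simplest later analysis we know is that of Carmon, Jin, Sidford and Tian [2, Proposition 2]. It bounds the expected duality gap of a related algorithm, stochastic mirror descent with clipped gradients. It avoids Bernstein's inequality, but still needs a local-norm regret bound and a bound on the distortion caused by clipping. It also applies the regret bound a second time, to an auxiliary sequence of iterates as in [10], to handle a comparator that depends on the noise.

### Our potential approach

We never compare the sum of the estimates with the sum of the true margins. Instead we follow the reciprocal of an example's probability, multiplied by the exponential of its *true* cumulative margin deficit. In one iteration this quantity is multiplied by three factors whose first-order terms cancel in expectation. The AM–GM inequality turns their product into a sum, so the dependence between them plays no role.

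Several ingredients are borrowed. Grigoriadis and Khachiyan [6] analyzed bounded matrix games by cancelling first-order terms in an exponential potential and applying Markov's inequality. Two-sided quadratic bounds like those of Lemma 4.1 are due to Catoni [3], and appear in supermartingale form in [12, Lemma 8]. The logarithm of the reciprocal probability is the usual relative-entropy potential [5]. The first half of Lemma 4.2 is the "be the leader" argument [8], and the moment calculation (2) comes from [4]. Our contribution is to observe that SIMBA's own multiplier has Catoni's property, and to use this to treat both players and both sources of noise in one estimate.

## 4 Algorithm and Analysis

Algorithm 1 restates SIMBA, with $T$ rounded up and the initialization and indexing made explicit. Logarithms are natural, and
$$g(z)=1-c+c^2,\qquad\text{where } c=\max\{-1,\min\{z,1\}\}.$$
Thus $g(\eta\tilde v)$ is the multiplier obtained in [7] after clipping $\tilde v$ to $[-1/\eta,1/\eta]$.

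**Algorithm 1** SVM-SIMBA [7]

1. Set $T=\lceil100^2\varepsilon^{-2}\log n\rceil$, $\eta=\sqrt{\log(n)/T}$, $\alpha=1/\sqrt{2T}$, $u_0=\mathbf w_0=0$ and $p_1=\mathbf 1_n/n$.
2. For $t=1,\dots,T$:
   - (a) Draw $i_t\sim p_t$. Set $u_t=u_{t-1}+\alpha\mathbf x_{i_t}$ and $\mathbf w_t=u_t/\max\{1,\|u_t\|\}$.
   - (b) Let $\xi_t$ maximize $p_t^\top\xi$ over $\Xi_\nu$.
   - (c) Draw $j_t=j$ with probability $\mathbf w_t(j)^2/\|\mathbf w_t\|^2$. For each $k\in[n]$ set $\tilde v_t(k)=\mathbf x_k(j_t)\|\mathbf w_t\|^2/\mathbf w_t(j_t)+\xi_t(k)$. (If $\mathbf w_t=0$, set $\tilde v_t=\xi_t$.)
   - (d) Let $p_{t+1}$ be the distribution with $p_{t+1}(k)\propto p_t(k)\,g(\eta\tilde v_t(k))$.
3. Return $\bar{\mathbf w}=\frac1T\sum_t\mathbf w_t$ and $\bar\xi=\frac1T\sum_t\xi_t$.

The parameters satisfy $\eta^2T=\log n$ and $\alpha\le\eta\le\varepsilon/100$. Let $\mu_t=\mathbf X\mathbf w_t+\xi_t$ be the vector of true margins. Let $\mathbb E_t$ denote expectation given the first $t-1$ iterations, which determine $p_t$ and $\mathbf w_{t-1}$.

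Over the draw of $j_t$, the first summand of $\tilde v_t(k)$ has mean $\mathbf x_k^\top\mathbf w_t$ and second moment at most $\sum_j\mathbf x_k(j)^2\|\mathbf w_t\|^2\le1$. Adding $\xi_t(k)\in[0,2]$ and averaging over $i_t$ gives
$$\mathbb E_t[\tilde v_t(k)]=\mathbb E_t[\mu_t(k)],\qquad \mathbb E_t[\tilde v_t(k)^2]\le(1+2)^2=9. \tag{2}$$

The first lemma is all we need to know about the dual multiplier.

**Lemma 4.1.** *For every real $z$, we have $0<g(z)\le1-z+z^2$ and $1/g(z)\le1+z+z^2$.*

*Proof.* The parabola $1-z+z^2$ is positive, and clipping never moves $z$ farther from its minimizer $1/2$. This gives the first claim. Since $g(z)g(-z)=1+c^2+c^4\ge1$, we get $1/g(z)\le g(-z)\le1+z+z^2$. ∎

The second lemma describes the primal step through the margin of the sampled example, computed with the optimal slack:
$$a_t=\mathbf x_{i_t}^\top\mathbf w_t+\xi^*(i_t).$$

**Lemma 4.2.** *(i) On every run, $\sum_{t=1}^T a_t\ge T(\gamma^*-\eta)$. (ii) For every $t$, $\mathbb E_t[a_t-p_t^\top\mu_t]\le2\eta$.*

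*Proof.* (i) The point $\mathbf w_t$ is the projection of $u_t$ onto $\mathbb B_d$, so it maximizes $F_t(\mathbf w)=u_t^\top\mathbf w-\frac12\|\mathbf w\|^2$ over $\mathbb B_d$. Hence
$$\alpha\,\mathbf x_{i_t}^\top\mathbf w_t=F_t(\mathbf w_t)-F_{t-1}(\mathbf w_t)\ge F_t(\mathbf w_t)-F_{t-1}(\mathbf w_{t-1}).$$
Summing over $t$, with $F_0(\mathbf w_0)=0$, we obtain
$$\alpha\sum_t\mathbf x_{i_t}^\top\mathbf w_t\ge F_T(\mathbf w_T)\ge F_T(\mathbf w^*)\ge\alpha\sum_t\mathbf x_{i_t}^\top\mathbf w^*-\tfrac12 .$$
Now divide by $\alpha$, and use $\mathbf x_{i_t}^\top\mathbf w^*+\xi^*(i_t)\ge\gamma^*$ and $1/(2\alpha)=\alpha T\le\eta T$.

(ii) By step (b), $\mathbb E_t[\xi^*(i_t)]=p_t^\top\xi^*\le p_t^\top\xi_t$. The vector $r_t=\mathbf x_{i_t}-\mathbf X^\top p_t$ has $\mathbb E_t[r_t]=0$ and $\|r_t\|\le2$. Projection onto the ball does not increase distances, so $\|\mathbf w_t-\mathbf w_{t-1}\|\le\alpha\le\eta$. Therefore
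$$\mathbb E_t[a_t-p_t^\top\mu_t]\le\mathbb E_t[r_t^\top\mathbf w_t]=\mathbb E_t[r_t^\top(\mathbf w_t-\mathbf w_{t-1})]\le2\eta. \qquad ∎$$

We can now prove Theorem 4.3 of [7], with a better success probability.

**Theorem 4.3 (Main).** *With probability at least $1-n^{-19}>1/2$, the output of Algorithm 1 is an $\varepsilon$-approximate solution of (1). The algorithm can be implemented in time $O(\varepsilon^{-2}(n+d)\log n)$.*

*Proof.* The output is feasible by convexity. Fix an example $i$ and define
$$\Phi_t=\frac1{p_{t+1}(i)}\,\exp\Big(\eta\sum_{s=1}^t\big(a_s-\mu_s(i)\big)\Big),\qquad\text{so that }\Phi_0=n.$$
By step (d), $\Phi_t=\Phi_{t-1}\cdot ABC$, where
$$A=\sum_kp_t(k)\,g(\eta\tilde v_t(k)),\qquad B=\frac1{g(\eta\tilde v_t(i))},\qquad C=e^{\eta(a_t-\mu_t(i))}.$$
We bound $A$ and $B$ using Lemma 4.1 and (2). For $C$ we use $e^z\le1+z+z^2$ for $|z|\le1$, which applies because $|a_t-\mu_t(i)|\le4$ and $4\eta\le1$. This gives
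$$
\begin{aligned}
\mathbb E_t[A]&\le1-\eta\,\mathbb E_t[p_t^\top\mu_t]+9\eta^2,\\
\mathbb E_t[B]&\le1+\eta\,\mathbb E_t[\mu_t(i)]+9\eta^2,\\
\mathbb E_t[C]&\le1+\eta\,\mathbb E_t[a_t-\mu_t(i)]+16\eta^2.
\end{aligned}
$$
By Lemma 4.2(ii), the three middle terms add up to at most $2\eta^2$. The AM–GM inequality now yields
$$\mathbb E_t\big[(ABC)^{1/3}\big]\le\tfrac13\,\mathbb E_t[A+B+C]\le1+12\eta^2,$$
and by induction on $t$,
$$\mathbb E\big[\Phi_T^{1/3}\big]\le n^{1/3}e^{12\eta^2T}=n^{37/3}. \tag{3}$$

Suppose that the output fails on example $i$, that is,
$$\mathbf x_i^\top\bar{\mathbf w}+\bar\xi(i)=\frac1T\sum_t\mu_t(i)<\gamma^*-\varepsilon.$$
Then Lemma 4.2(i) and $p_{T+1}(i)\le1$ imply
$$\Phi_T\ge e^{\eta T(\varepsilon-\eta)}\ge e^{99\eta^2T}=n^{99}.$$
By (3) and Markov's inequality, this has probability at most $n^{37/3-33}\le n^{-20}$. A union bound over $i$ proves the first claim.

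For the runtime, steps (a), (c) and (d) take time $O(n+d)$. In step (b), an optimal $\xi_t$ puts slack 2 on the $\lfloor\nu n/2\rfloor$ largest entries of $p_t$ and the remaining budget on the next largest. This takes time $O(n)$, since the element of any given rank among $n$ numbers can be found in linear time [1]. There are $T=O(\varepsilon^{-2}\log n)$ iterations. ∎

**Adding a bias.** In the extension given in [7], the margin of example $i$ gains a term $y_ib$ with $b\in[-1,1]$. The algorithm takes $b_t=\operatorname{sign}(p_t^\top y)$, adds $b_ty$ to $\tilde v_t$, and also returns the average of the $b_t$. Our proof applies with $\xi_t+b_ty$ and $\xi^*+b^*y$ in place of $\xi_t$ and $\xi^*$, because $p_t^\top(\xi^*+b^*y)\le p_t^\top(\xi_t+b_ty)$.

These vectors have entries in $[-1,3]$. So the second moment in (2) is at most 16, we have $|a_t-\mu_t(i)|\le6$, and we may assume $\varepsilon\le6$, which gives $6\eta\le1$. The sum of constants $9+9+16+2$ becomes $16+16+36+2=70$, and the bound in (3) becomes $n^{71/3}$. The failure probability is at most $n\cdot n^{71/3-33}\le n^{-8}$.

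**Higher confidence.** Given $\delta\in(0,1)$, replace $\log n$ by $L=\log(n/\delta)$ in the definitions of $T$ and $\eta$. The proof of Theorem 4.3 then bounds the failure probability of a single run by $n^{4/3}e^{12L-33L}\le\delta$.

**Removing the clipping.** The function $g$ enters the proof only through Lemma 4.1, which also holds for the unclipped multiplier $1-z+z^2$. The theorem therefore remains true if clipping is omitted.

## 5 Summary

We derived the guarantee of [7] from a two-sided quadratic bound on the dual multiplier, a telescoping sum for the primal step, and one potential. The argument holds for every $n\ge2$ with explicit constants. It also shows that SIMBA, as originally tuned, succeeds with high probability, and that its guarantee does not depend on clipping.

## A The bound on the slack variables

This appendix concerns the formulation only and is not used in the proof. Consider the problem with unbounded nonnegative slacks of total at most $\nu n$, and let $\gamma\ge0$ be its value. At an optimum $(\mathbf w,b,\xi)$ we may take
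$$\xi(i)=[\gamma-\mathbf x_i^\top\mathbf w-y_ib]_+\le\gamma+1+|b|.$$

Section 2 of [7] restricts attention to solutions in which some positive example and some negative example attain the margin without slack. These two constraints give $|b|\le1-\gamma$. In that regime, therefore, the restrictions $|b|\le1$ and $\xi(i)\le2$ lose nothing. When the bias is fixed at zero, $\gamma\le1$ already suffices.

Outside that regime, the bound on the slacks must be read as part of the theorem. Take $d=1$, $b=0$, $\nu=1$ and the four points $1,1,1,-1$. The solution $w=1$, $\xi=(\frac12,\frac12,\frac12,\frac52)$ has value $3/2$. Any solution with $\xi\in\Xi_\nu$, including the output of SIMBA, has value at most $\min\{2-w,\ 1+w/2\}\le4/3$, by the last margin and the average margin respectively.

For $b=0$, a small change removes this restriction. Averaging the margins gives $\gamma\le1+\nu\le2$, so slacks of at most 3 always suffice. With 3 in place of 2 in $\Xi_\nu$, the constants computed for the bias case apply. Algorithm 1 then solves the problem with unbounded slacks to accuracy $\varepsilon$, for every $\nu\in[0,1]$, in the same time and with probability at least $1-n^{-8}$.
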